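# A Bounded Number of Experiments Recovers Almost All Causal Mechanisms Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of experiments needed to recover a causal directed acyclic graph (DAG) grows with the number $p$ of variables, even under faithfulness. We show that this growth disappears when the estimate is judged by its causal predictions, as measured by the structural intervention distance (SID). For every causal model with a positive density and no hidden variables, the observational distribution and $K$ experiments with random targets yield a DAG in which, in expectation, all but a fraction $4\cdot2^{-K}$ of the nodes have exactly the right parents. We assume neither faithfulness, nor sparsity, nor any functional form. No adaptive procedure improves on this rate, so the minimax SID is of order $2^{-K}p^2$. The result is not a consequence of identifiability: other DAGs that reproduce all experiments can be wrong on almost a quarter of all pairs. For well-conditioned linear Gaussian models we also give a uniform finite-sample guarantee.

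## 1 Introduction

Suppose that we may perform $K$ experiments on an unknown causal DAG $\mathcal G$ and must then predict the effect of every variable on every other. How many of these $p(p-1)$ predictions can be right? Peters and Bühlmann (2015) proposed the SID to count the wrong ones, and their simulations suggest that a small SID is hard to obtain from observational data. We determine, up to a universal constant, how small the SID can be made by experiments. The attainable fraction of errors does not depend on $p$. Nine experiments, for example, give more than 99% of all intervention distributions exactly, in expectation. Except in Section 3, each experiment is assumed to reveal its distribution without sampling error.

We consider variables $X_1,\dots,X_p$ indexed by $V=\{1,\dots,p\}$. The numbering need not be a causal order. Densities are taken with respect to a product of $\sigma$-finite measures, and identities between them hold almost everywhere. A *causal model* consists of a DAG $\mathcal G$ and strictly positive conditional densities $m_i(x_i\mid x_{\mathrm{PA}_i})$, called mechanisms. We omit an edge if the mechanism does not depend on that parent, which changes no distribution. An *experiment* with targets $I\subseteq V$ has density
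$$
f_I=\prod_{i\in I}g_i(x_i)\prod_{i\notin I}m_i ,
$$
where the $g_i$ are known positive densities. We write $f_0$ for the observational density.

Sections 1.1 and 1.2 recall the SID and earlier bounds on the number of experiments. Section 2 contains the estimator and the main results. Section 3 treats finite samples and Section 4 comments on computation. All proofs are in the appendices.

### 1.1 Structural Intervention Distance

**Definition 1 (Peters and Bühlmann, 2015).** $\mathrm{SID}(\mathcal G,\mathcal H)$ is the number of pairs $(i,j)$, $i\ne j$, for which adjusting for the parents of $i$ in $\mathcal H$ gives a wrong distribution of $X_j$ under $\mathrm{do}(X_i=x)$, for some $x$ and some distribution that is Markov with respect to $\mathcal G$.

We use two consequences of their graphical characterization (their Section 2.2), which rests on Shpitser et al. (2010). The pair $(i,j)$ is counted if

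- **(S1)** $\mathcal G$ contains $i\to j$ and $i\leftarrow u\to j$ for some $u\notin \mathrm{PA}^{\mathcal H}_i$, or
- **(S2)** $\mathcal G$ contains $i\to u\to j$ for some $u\in \mathrm{PA}^{\mathcal H}_i$.

Let $\mathrm{err}(\mathcal G,\mathcal H)$ be the number of nodes whose parent sets differ. No pair $(i,j)$ is counted if $i$ has the right parents. Hence
$$
\mathrm{SID}(\mathcal G,\mathcal H)\le (p-1)\,\mathrm{err}(\mathcal G,\mathcal H).
$$

### 1.2 The Number of Experiments

Under faithfulness, about $\log_2p$ experiments suffice to recover $\mathcal G$, and deterministic designs need that many (Eberhardt et al., 2005). Hauser and Bühlmann (2014) replace $p$ by the size of the largest undirected clique in the essential graph. For randomized adaptive designs the worst-case number is $\Theta(\log\log p)$ (Hu et al., 2014). Mazaheri et al. (2026) study recovery from experiments under a weakened form of faithfulness.

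The closest earlier result is that of Addanki et al. (2021), who orient all but $\varepsilon p^2$ edges with $O(\log(1/\varepsilon))$ experiments. Such a guarantee does not control the SID: reversing the $p-1$ edges of a chain already makes the SID maximal. Chevalley et al. (2025) bound the fraction of misoriented edges after random single-variable interventions, under an interventional faithfulness assumption. We are not aware of an earlier minimax result for the SID.

## 2 Learning with a Small SID

### 2.1 Motivation and Definition

**Example 1.** Take $d\ge3$ variables with values $\pm1$. One of them, $s$, equals the product of the others with probability $3/4$. The others are independent and uniform. The joint density is $2^{-d}(1+\frac12\prod_ix_i)$ for every $s$, and it is not faithful. An experiment reveals only whether $s$ is a target. After $K$ experiments, any procedure therefore finds a uniformly chosen $s$ with probability at most $2^K/d$. A wrong guess, however, spoils only two parent sets.

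Exact recovery thus needs about $\log_2p$ experiments, and with fewer experiments a particular node may almost always be wrong. The question is whether many such ambiguities can overlap and spoil a large part of the graph. The following design and estimator prevent this.

**Definition 2 (Random design).** Fix $\Lambda\subseteq\{0,1\}^K$ and let $q=|\Lambda|$. Draw labels $c(1),\dots,c(p)$ independently and uniformly from $\Lambda$. Experiment $k$ has targets $I_k=\{i:c(i)_k=1\}$ and density $f_k$. Unless stated otherwise, $\Lambda=\{0,1\}^K$.

**Definition 3 (Peeling estimator).** A node $v\in R\subseteq V$ is *admissible in $R$* if, for all $k$,
$$
f_k(x_v\mid x_{R\setminus v})=\begin{cases}g_v(x_v)&\text{if } v\in I_k,\\ f_0(x_v\mid x_{R\setminus v})&\text{if } v\notin I_k.\end{cases}
$$
Start with $R=V$. Take the admissible node $v$ with the smallest index. Give it as parents the variables in $R\setminus v$ on which $f_0(x_v\mid x_{R\setminus v})$ depends, and delete it from $R$. Repeat until $R$ is empty. The resulting DAG is $\hat{\mathcal G}$.

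Removing sinks one at a time (e.g. Peters et al., 2014) and testing invariance (e.g. Peters et al., 2016) are established ideas. The difficulty here is that an admissible node need not be a sink. Removing a false sink confounds its children, and later steps inherit this error.

### 2.2 An Equivalent Formulation

Fix a causal order $\prec$ of $\mathcal G$. For $i\in R$ let
$$
m_i^R=f_0\big(x_i\mid x_{\{j\in R:\,j\prec i\}}\big).
$$
Let $\mathcal G_R$ be the DAG on $R$ in which the parents of $i$ are the other variables on which $m_i^R$ depends. Thus $\mathcal G_V=\mathcal G$. The graphs $\mathcal G_R$ do not depend on the labels.

**Lemma 4.** Let $v\in R$ and let $C$ be the set of its children in $\mathcal G_R$.

(i) If $y\in R\setminus(C\cup\{v\})$, then $m_y^{R\setminus v}=m_y^R$.

(ii) If $y\in C$, every parent of $y$ in $\mathcal G_{R\setminus v}$ lies in $C$ or is a parent in $\mathcal G_R$ of a member of $C\cup\{v\}$.

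(iii) If $C=\emptyset$, then $f_0(x_v\mid x_{R\setminus v})=m_v^R$.

**Proposition 5.** Let $R$ arise from $V$ by successive removals of admissible nodes. Then $v$ is admissible in $R$ if and only if all its children in $\mathcal G_R$ have label $c(v)$.

The proofs are in Appendix A. Since $\mathcal G_R$ has a sink, the estimator never gets stuck.

### 2.3 Properties

**Theorem 6 (Upper bound).** Let $q\ge3$. For every $p$ and every causal model:

(i) $\ \mathbf E\,\mathrm{err}(\mathcal G,\hat{\mathcal G})\le \dfrac pq+\dfrac{2p}{q-2}$.

(ii) If $0<\varepsilon\le1$ and $q\ge(21/\varepsilon)^2$, then $\mathbf P\big(\mathrm{err}(\mathcal G,\hat{\mathcal G})\ge\varepsilon p\big)\le2e^{-\varepsilon p}$.

In particular, for $q=2^K$,
$$
\mathbf E\,\mathrm{err}(\mathcal G,\hat{\mathcal G})\le4\cdot2^{-K}p,\qquad
\mathbf E\,\mathrm{SID}(\mathcal G,\hat{\mathcal G})\le 4\cdot2^{-K}p(p-1).
$$

Under faithfulness, a bound like (i) follows quickly from known facts. The parents of a node within its chain component form a clique. All edges from them to the node are oriented once the last of these parents has a different label from the node (compare Choo and Shiragur, 2023). Without faithfulness this structure is absent, as Example 1 shows. A union bound over parents also fails, because the degrees are unbounded.

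The proof in Appendix B instead compares runs of the estimator that differ in one label. If the removal of a false sink damages a node under one label, then under many other labels this node is the only obstacle to that removal. Each removal can be charged to at most one such obstacle.

The rate cannot be improved. A *procedure* sees $f_0$, chooses $K$ experiments one after another, sees each distribution exactly, and returns a DAG. It may randomize and may choose the $g_i$.

**Theorem 7 (Lower bound).** Let $K\ge1$ and $p\ge2^{K+2}$. For every procedure there is a causal model with binary variables for which its output $\mathcal H$ satisfies
$$
\mathbf E\,\mathrm{SID}(\mathcal G,\mathcal H)\ge 2^{-K}p^2/32 .
$$

The proof is in Appendix C. For $p$ large compared with $1/\varepsilon$, the number of experiments needed for an expected SID of $\varepsilon p^2$ is therefore
$$
\log_2(1/\varepsilon)+O(1).
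$$
Adaptivity saves at most a constant number of experiments.

One might suspect that Theorem 6 holds because all models that agree with the data are close to the truth. This is false.

**Proposition 8 (A perfect fit does not suffice).** For all $K$ and $\delta>0$ there is a causal model with finite state spaces and the following property. With probability at least $1-\delta$ over the design, another causal model has the same $f_0,\dots,f_K$ and a DAG $\mathcal H$ with $\mathrm{SID}(\mathcal G,\mathcal H)\ge(\frac14-\delta)p^2$.

The DAG $\mathcal H$ constructed in Appendix D is itself obtained by removing admissible nodes, but in an order tailored to the labels. It therefore matters that Definition 3 uses a priority that is fixed in advance.

### 2.4 Extensions

#### 2.4.1 Multiple Interventions

The density $f_0$ factorizes according to $\hat{\mathcal G}$, and $f_S=f_0\prod_{i\in S}g_i/m_i$. Hence $\hat{\mathcal G}$ predicts the whole joint distribution $f_S$ correctly whenever all nodes in $S$ have the right parents. By Theorem 6, the expected fraction of sets $S$ of size $s$ with a wrong prediction is at most $4s2^{-K}$.

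#### 2.4.2 Smaller Experiments

Let $\Lambda$ consist of the $K\ge3$ unit vectors. Then every variable is a target exactly once, and each experiment has $p/K$ targets on average. Theorem 6 bounds the expected fraction of wrong parent sets by $3/(K-2)$.

#### 2.4.3 Deterministic Designs and Hidden Variables

Both randomization and the absence of hidden variables are needed.

**Proposition 9.** Let $p$ be even.

(i) If $2^K\le p/4$, every deterministic procedure has an SID of at least $p^2/16$ on some causal model.

(ii) Allow hidden variables and let $K\le p/4$. For every method that predicts the $p(p-1)$ intervention distributions after $K$ adaptive, possibly random experiments, there is a model on which at least $p^2/16$ predictions are wrong in expectation.

The proof is in Appendix E.

## 3 Finite Samples

With observational data alone, faithfulness does not permit uniformly consistent causal inference (Robins et al., 2003). We now show that, in linear Gaussian models, a fixed number of experiments gives a uniform, nearly parametric rate for most effects.

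Let $AX=N$ with $N\sim\mathcal N(0,\mathrm{Id})$. The matrix $A$ has a positive diagonal, and $A_{yw}\neq0$ for $w\ne y$ only if $w\in\mathrm{PA}_y$. The total effect of $i$ on $j$ is $\tau_{ij}=(A^{-1})_{ji}/(A^{-1})_{ii}$. Let the $g_i$ be standard normal.

We call the model *$\kappa$-conditioned* if the covariance matrix of $f_I$ has its eigenvalues in $[1/\kappa,\kappa]$ for every $I\subseteq V$. For example, $A=\mathrm{Id}-B$ with spectral norm $\|B\|<1$ gives $\kappa=(1-\|B\|)^{-2}$. Dense graphs, arbitrarily weak edges and exact cancellations are allowed. The estimator $\hat\tau$ is described in Section 4.

**Theorem 10.** Let $\kappa\ge1$, $0<\varepsilon<1$ and $K=\lceil2\log_2(1000\kappa^3/\varepsilon)\rceil$. There is a constant $C=C(\kappa,\varepsilon)$ such that the following holds for every $p$ and every $\kappa$-conditioned model. Given $n\ge Cp$ independent samples from each of $f_0,\dots,f_K$,
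$$
\mathbf E\,\#\Big\{(i,j):|\hat\tau_{ij}-\tau_{ij}|>\frac{C\log(2p)}{\sqrt n}\Big\}\le\varepsilon p^2 .
$$

The number of experiments depends on neither $p$ nor $n$. The proof is in Appendix F.

## 4 Implementation

The estimator of Definition 3 uses $O(Kp^2)$ comparisons of conditional distributions and $O(p^2)$ conditional independence checks. These condition on many variables. Theorem 6 therefore bounds the number of experiments and makes no claim about sample size.

The estimator of Theorem 10 runs in polynomial time. Let $\Sigma_k$ be the covariance matrix of $f_k$, let $D_k$ be the diagonal indicator matrix of $I_k$, and let $V_a$ be the set of nodes with label $a$. Define
$$
P_k=\Sigma_0(\Sigma_0^{-1}-\Sigma_k^{-1}+D_k),\qquad
P^{a}=\prod_{k=1}^K\big(a_kP_k+(1-a_k)(\mathrm{Id}-P_k)\big).
$$
Let $T$ be the matrix whose rows in $V_a$ are $(M_{V_a,V_a})^{-1}M_{V_a,\cdot}$ with $M=\Sigma_0^{-1}P^a$. Define $T'$ in the same way with $M=P^a\Sigma_0$. We proceed as follows.

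1. Compute $\hat T$ and $\hat T'$ from the sample covariance matrices. If a required inverse does not exist, return zero.
2. Start with $R=V$. Choose $v\in R$ minimizing $\sum_{y\in R\setminus v}\big(\hat T_{yv}^2+\hat T_{vy}'^{\,2}\big)$, place it last among $R$, and delete it from $R$. Repeat.
3. Let $\hat\tau_{ij}$ be the coefficient of $X_i$ in the observational least squares regression of $X_j$ on $X_i$ and the predecessors of $i$.

## 5 Conclusions

Over all causal models with positive densities, the best expected SID after $K$ experiments is of order $2^{-K}p^2$, provided that $p\ge2^{K+2}$. Recovering the whole graph requires a number of experiments that grows with $p$, whereas recovering almost all mechanisms exactly does not. This guarantee needs neither faithfulness nor a model class, and it cannot be read off from the set of models that fit the data. The optimal constant remains open, as do finite-sample guarantees beyond the Gaussian case.

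## Appendix A. Proofs of Lemma 4 and Proposition 5

*Proof of Lemma 4.* The computation is the node removal of Shachter (1986). Write $C=\{y_1\prec\dots\prec y_r\}$ and
$$
\varphi_j=\int m_v^R\,m_{y_1}^R\cdots m_{y_j}^R\,dx_v,\qquad \varphi_0=1 .
$$
The function $\varphi_{j-1}$ involves only variables before $y_j$. The function $\varphi_j$ involves only $y_j$ and variables before it, and $\int\varphi_j\,dx_{y_j}=\varphi_{j-1}$. So $\varphi_j/\varphi_{j-1}$ is a conditional density of $x_{y_j}$ given earlier variables. Moreover,
$$
f_0(x_{R\setminus v})=\prod_{j=1}^r\frac{\varphi_j}{\varphi_{j-1}}\prod_{y\in R\setminus(C\cup\{v\})}m_y^R .
$$
A factorization into conditional densities along $\prec$ is unique. This gives (i) and $m_{y_j}^{R\setminus v}=\varphi_j/\varphi_{j-1}$, which implies (ii). The case $r=0$ gives (iii). ∎

*Proof of Proposition 5.* For $S\subseteq R$ let $Q_S=\prod_{i\in S}m_i^R$. As in Tian and Pearl (2002), integrating out the variables of $S$ in reverse order expresses each factor as a ratio of two marginals of $Q_S$. For $v\in R\setminus S$, it follows that $Q_S$ is free of $x_v$ if and only if $S$ contains no child of $v$ in $\mathcal G_R$.

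We show by induction that
$$
f_k(x_R)=Q_{R\setminus I_k}\prod_{i\in R\cap I_k}g_i\qquad\text{for all }k. \tag{1}
$$
This holds for $R=V$. Assume (1), and let $C$ be the set of children of $v$.

If $v\in I_k$, the $k$-th condition of Definition 3 says that $f_k(x_R)/g_v$ is free of $x_v$. This means $C\subseteq I_k$. If $v\notin I_k$, it says that
$$
f_k(x_R)/f_0(x_R)=Q_{R\cap I_k}^{-1}\prod_{i\in R\cap I_k}g_i
$$
is free of $x_v$. This means $C\cap I_k=\emptyset$. The stated equivalence follows.

Now let $v$ be admissible and integrate (1) over $x_v$. If $v\in I_k$, only $g_v$ involves $x_v$. Otherwise the factors indexed by $C\cup\{v\}$ are all present, and they integrate to $\varphi_r=\prod_{y\in C}m_y^{R\setminus v}$. In both cases Lemma 4(i) gives (1) for $R\setminus v$. ∎

## Appendix B. Proof of Theorem 6

Let $R_t$ be the remaining set before step $t$, let $v_t$ be the node removed, and let $C_t$ be the set of its children in $\mathcal G_{R_t}$. If $C_t\ne\emptyset$, step $t$ *touches* the nodes in $C_t\cup\{v_t\}$. Otherwise it touches no node. A node is *fresh* at time $t$ if it lies in $R_t$ and no earlier step has touched it. We record two facts.

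- **(F1)** A fresh node has its true mechanism and parents in $\mathcal G_{R_t}$.
- **(F2)** While a node stays fresh, the set of labels of its children can only shrink.

Fact (F1) follows from Lemma 4(i). For (F2), let $w$ be fresh at time $t+1$ and have a new child $y$. Then $y\in C_t$ and $w\notin C_t$. By Lemma 4(ii), $w$ had a child in $C_t\cup\{v_t\}$ at time $t$. All nodes of this set have label $c(y)$.

By (F1) and Lemma 4(iii), a node that is never touched receives its true parents. A touched node is of *type A* if it is first touched in the step that removes it. Otherwise it is of *type B*. It suffices to count these two types.

**Step 1: type A.** We claim that for every $S\subseteq V$,
$$
\mathbf P(\text{all nodes of $S$ are of type A}\mid\text{labels outside }S)\le q^{-|S|}. \tag{2}
$$
Let $c$ and $c'$ be labelings that agree outside $S$ and make all nodes of $S$ type A. We show that $c=c'$.

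Suppose that their runs first differ at step $t$, and that $c$ removes the node $v$ with the smaller index. Then $v$ is not admissible under $c'$, so its set $C$ of children is not empty. In the run of $c$, the nodes of $C$ are touched before their removal. Thus $C\cap S=\emptyset$, and $C$ has the same common label $a$ under both labelings. It follows that $c(v)=a\ne c'(v)$, so $v\in S$. In the run of $c'$, the node $v$ therefore stays fresh until its removal and then has a child with label $c'(v)$. This contradicts (F2).

The two runs hence coincide. When $v\in S$ is removed, it has a child outside $S$ and shares its label. So $c=c'$, which proves (2). In particular, the expected number of type A nodes is at most $p/q$.

**Step 2: blocking.** We say that $y$ *blocks* $w$ if, at some time $t$, the node $y$ is fresh and is the only child of $w$ in $\mathcal G_{R_t}$ whose label differs from $c(w)$.

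In any run, each $w$ is blocked by at most one node. Indeed, let $y$ block it at time $t$ and $y'$ at time $t'\ge t$. By (F1), $y'$ was already a child of $w$ at time $t$. Since $c(y')\ne c(w)$, we get $y'=y$. If $N_y$ is the number of nodes blocked by $y$, then
$$
\sum_yN_y\le p. \tag{3}
$$

**Step 3: type B.** Fix $y$ and all other labels. Let *run $a$* be the run with $c(y)=a$. Let $t_a$ be the step in which it first touches $y$, with $t_a=\infty$ if there is none.

Runs $a$ and $b$ remove the same nodes in all steps $t<\min(t_a,t_b)$. To see this, suppose that they have the same $R_t$. The removal chosen by either run does not touch $y$, so it is admissible in the other run too. Both runs choose the smallest admissible node, so they choose the same one.

Let $F$ be the set of labels for which $y$ is of type B, and put $f=|F|$. Let $u$ be the number of labels with $t_a=\infty$. By (2), at most one label makes $y$ type A, so $f+u\ge q-1$.

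For $a\in F$, let $w_a$ be the node removed in step $t_a$ of run $a$. It has $y$ as a child, and both $w_a$ and its other children have label $a$. In particular, the nodes $w_a$ are distinct. Let $b\ne a$ and $t_b\ge t_a$. Then run $b$ reaches the same set $R_{t_a}$ with $y$ still fresh, so $y$ blocks $w_a$ in run $b$. The number of such pairs $(a,b)$ is at least
$$
\binom f2+fu\ \ge\ \frac{f(f-1+u)}2\ \ge\ \frac{f(q-2)}2 .
$$
Conditionally on the other labels, we therefore have
$$
\mathbf P(y\text{ is of type B})=\frac fq\le\frac{2\,\mathbf EN_y}{q-2}.
$$
We average over the other labels, sum over $y$ and use (3). The expected number of type B nodes is at most $2p/(q-2)$, which proves (i).

**Step 4: the tail bound.** The next lemma uses the known fact that an acyclic orientation of a hypergraph is determined by its in-degrees (see Benedetti et al., 2019). We include the argument.

**Lemma 11.** Fix sets $F_y\subseteq V$ with $y\in F_y$. For a total order $\pi$, let $\ell_\pi(y)$ be the last element of $F_y$. Put
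$$
Z=\max_\pi\#\{y:\ \ell_\pi(y)\ne y,\ c(\ell_\pi(y))=c(y)\}.
$$
Then $\mathbf P(Z\ge s)\le\big(2e^2p^2/(s^2q)\big)^s$ for integers $s\ge1$, and $\mathbf EZ\le8p/\sqrt q$.

*Proof.* Let $|S|=s\le p$. Suppose that $\ell_\pi$ and $\ell_{\pi'}$ take the same multiset of values on $S$. The $\pi$-rank of $\ell_{\pi'}(y)$ is at most that of $\ell_\pi(y)$, and the sums of these ranks over $S$ are equal. So the two maps agree on $S$. The number of pairs $(S,\ell_\pi|_S)$ is therefore at most
$$
\binom ps\binom{p+s-1}s\le(2e^2p^2/s^2)^s .
$$
Consider a pair without fixed points, and reveal the labels in decreasing order of $\pi$. Each $y\in S$ must match a label that is already known, and all do so with probability $q^{-s}$. A union bound gives the first claim. Finally, $\mathbf EZ\le\int_0^\infty\min\{1,2e^2p^2/(s^2q)\}\,ds\le8p/\sqrt q$. ∎

Take $F_y=\mathrm{PA}_y\cup\{y\}$ and let $\pi$ be the reverse of the removal order. By (F1), a type B node $y$ is first touched by the removal of $\ell_\pi(y)$. So there are at most $Z$ such nodes. Let $s=\lceil\varepsilon p/2\rceil$. For $q\ge(21/\varepsilon)^2$, Lemma 11 gives $\mathbf P(Z\ge s)\le e^{-2s}$. By (2), the probability of at least $s$ type A nodes is at most $\binom psq^{-s}\le e^{-2s}$. This proves (ii). ∎

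## Appendix C. Proof of Theorem 7

Let $d=2^{K+1}$ and $r=\lfloor p/(2d)\rfloor\ge p/(4d)$. Take $r$ independent groups as in Example 1, with independent uniformly chosen sinks. The remaining nodes, at least $p/2$ of them, are *outcomes*. Each outcome has all group nodes as parents and a fixed mechanism that depends on all of them.

Consider a group $S$ with sink $s$. Its contribution to $f_I$ is
$$
2^{-|S\setminus I|}\Big(1+\tfrac12\prod_{i\in S}x_i\Big)^{\mathbf 1\{s\notin I\}}\prod_{i\in S\cap I}g_i .
$$
Fix the other sinks and the randomness of the procedure. Its output $\mathcal H$ is then a function of $K$ bits.

By acyclicity, at most one node of $S$ has all other nodes of $S$ as parents in $\mathcal H$. This node equals $s$ with probability at most $2^K/d=1/2$. In the remaining cases, (S1) counts $(s,j)$ for every outcome $j$. Averaged over the sinks, the expected SID is at least $rp/4\ge2^{-K}p^2/32$. Some choice of sinks attains this bound. ∎

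## Appendix D. Proof of Proposition 8

Choose $r$ such that $r$ random labels cover $\Lambda$ with probability at least $1-\delta/2$. Let $n$ be large and let $B$ be a large multiple of $2^n$. The model has

- $r$ *hubs*;
- roots $w_{b,j}$ for $b\le B$ and $j\le n$;
- for each hub, $2qB$ further roots called its *keys*, divided equally among the *types* in $\mathbb F_2^n$;
- $nB$ outcomes, whose parents are the hubs.

Draw offsets $o_{h,b}\in\mathbb F_2^n$ independently and uniformly. A set $E$ of keys of hub $h$ *keeps* $w_{b,j}$ if $|E|<b$, or if $|E|=b$ and the $j$-th coordinate of $o_{h,b}+\sum_{z\in E}\mathrm{type}(z)$ is one. This property passes to subsets of $E$.

Roots and hubs are vectors of signs. For each triple $(h,E,w)$ in which $E$ keeps $w$, give one new uniform coordinate to $w$ and to every key of $h$ outside $E$. Give $h$ a new coordinate that equals their product with probability $3/4$. Different triples are independent.

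Let the roots precede the hubs in $\prec$. Suppose that the outcomes, a set $E_h$ of keys of each hub, and some of the $w_{b,j}$ have been removed. The remaining coordinates of a triple that has lost a node are independent and uniform. Hence a remaining $w_{b,j}$ is a parent of $h$ in $\mathcal G_R$ exactly when $E_h$ keeps it, and it has no children other than hubs. The only possible child of a key is its hub.

We first remove the outcomes. For $b=1,\dots,B$, we then do the following.

1. For each hub $h$, remove one of its keys with label $c(h)$. Choose the type so that $o_{h,b}+\sum_{z\in E_h}\mathrm{type}(z)$ becomes the indicator of $\{j:c(w_{b,j})=c(h)\}$.
2. Remove $w_{b,1},\dots,w_{b,n}$. The children of each are now exactly the hubs with its own label.

All these removals are admissible by Proposition 5. Because of the offsets, the required types are independent and uniform. Each hub needs each type about $B/2^n$ times and has about $2B/2^n$ suitable keys. By the law of large numbers, the keys suffice with probability at least $1-\delta/2$ for large $B$. By averaging, we can fix offsets for which this remains true.

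Complete the removals with admissible nodes, assign parents as in Definition 3, and call the result $\mathcal H$. By admissibility and the chain rule, the model with mechanisms $f_0(x_v\mid x_{R\setminus v})$ reproduces $f_0,\dots,f_K$.

If the hubs cover all labels, each $w_{b,j}$ has a hub as a parent in $\mathcal H$. Then (S2) gives $\mathrm{SID}(\mathcal G,\mathcal H)\ge(nB)^2$. Since $p=2nB+2qrB+r$, this is at least $(\frac14-\delta)p^2$ for large $n$. ∎

## Appendix E. Proof of Proposition 9

(i) We use an adversary in the manner of Eberhardt et al. (2005). Let $p/2$ *treatments* be standard Gaussian with all correlations equal to $1/2$. No regression coefficient vanishes, so every ordering of them gives a complete DAG with the same observational distribution. Each of the other $p/2$ nodes is an outcome, equal to the sum of the treatments plus independent Gaussian noise.

We maintain an ordered partition of the treatments, starting with one block. When targets $I$ are announced, we split each block into its part inside $I$ followed by its part outside $I$. For any compatible ordering, the mechanisms of a block multiply to its conditional density given the earlier blocks. So all compatible orderings give the same $f_I$, and this is our answer.

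At the end, at least $p/2-2^K\ge p/4$ treatments lie in blocks of size at least two. Take two compatible orderings that reverse each other within every block. If $i$ shares a block with $u$, one model has $u\to i$ and the other has $i\to u$. By (S1) and (S2), each pair $(i,j)$ with an outcome $j$ is counted in at least one of them. The two SIDs sum to at least $p^2/8$.

(ii) Let $r=p/2$ and let $U_1,\dots,U_r$ be hidden independent uniform signs. Treatment $X_i$ equals $U_i$ with probability $3/4$, and we put $e_i=X_iU_i$. For $\theta\in\{\pm1\}^r$, let $Y$ be binary with
$$
\mathbf P(Y=1\mid X,U)=\frac12+\frac1{4r}\sum_{i=1}^r\theta_i\big(\tfrac12-e_i\big)\prod_{j\ne i}e_j .
$$
The other $r-1$ observed variables are noisy copies of $Y$.

Given the treatments, the $e_j$ are independent. They have mean $0$ if $j$ is a target and mean $1/2$ otherwise. The $i$-th term therefore has conditional mean zero unless $i$ is the only targeted treatment. So an experiment reveals at most one $\theta_i$. On the other hand, the distribution of $Y$ or of any copy under $\mathrm{do}(X_i=x)$ determines $\theta_i$. For uniform $\theta$, the expected number of wrong predictions is at least $r(r-K)/2\ge p^2/16$. ∎

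## Appendix F. Proof of Theorem 10

Constants $C$ depend only on $\kappa$ and $\varepsilon$ and may change from line to line. Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Put $W=A^{-\top}$. For a matrix $M$, let $M^*$ keep the entries $M_{yw}$ with $c(y)=c(w)$ and set the others to zero.

**Step 1: the matrices $T$ and $T'$.** Let $A^{(I)}$ be $A$ with the rows in $I$ replaced by unit rows. By assumption, $A^{(I)}$ and its inverse have norm at most $\sqrt\kappa$. For $S\subseteq V$, block triangularity shows that $(A_{S,S})^{-1}$ is a block of $(A^{(V\setminus S)})^{-1}$. Likewise, $((A^{-1})_{S,S})^{-1}$ is a block of $A(A^{(S)})^{-1}$. Hence $\|(A^*)^{-1}\|\le\sqrt\kappa$ and $\|(W^*)^{-1}\|\le\kappa$.

Since $\Sigma_k^{-1}=A^\top(\mathrm{Id}-D_k)A+D_k$, we have $P_k=A^{-1}D_kA$. If $D^a$ is the diagonal indicator matrix of $V_a$, then $\Sigma_0^{-1}P^a=A^\top D^aA$ and $P^a\Sigma_0=W^\top D^aW$. Therefore
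$$
A=A^*T,\qquad W=W^*T',\qquad \|T\|,\|T'\|\le b:=\kappa^{3/2}.
$$
In the causal order, $T$ is lower triangular and $T'$ is upper triangular.

A Gaussian sample covariance matrix satisfies $\|\hat\Sigma-\Sigma\|\le(2\eta+\eta^2)\|\Sigma\|$ with $\eta=(\sqrt p+t)/\sqrt n$, with probability at least $1-2e^{-t^2/2}$ (Wainwright, 2019, Section 6.2). So, on an event of probability at least $1-\varepsilon/5$, all $\|\hat\Sigma_k-\Sigma_k\|$ are at most $C\sqrt{p/n}$. We work on this event.

The matrices $T$ and $T'$ are formed by a number of sums, products, inversions and block extractions that depends only on $K$. All matrices and inverses involved have norm at most $C$. For $n\ge Cp$, both estimates thus have error at most $\delta:=C\sqrt{p/n}$.

**Step 2: the estimated order.** The square root of the score in Section 4 is estimated to within $\sqrt2\delta$. The causally last node of $R$ has true score zero, so the chosen node has true score at most $8\delta^2$.

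Renumber the nodes in the estimated order. Let $U$ be the strictly upper part of $T$ and let $U'$ be the strictly lower part of $T'$. Then $\|U\|_F^2+\|U'\|_F^2\le8p\delta^2$. For $E=\{t+1,\dots,p\}$, the identity $A=A^*T$ gives
$$
\|A_{y,E}\|\le b\,\|A^*_{y,E}\|+\gamma_y,\qquad \gamma_y:=\max_t\|A^*_{y,\le t}\,U_{\le t,\cdot}\|. \tag{4}
$$

We bound $\gamma_y$ by the Rademacher–Menshov argument. Each set $\{1,\dots,t\}$ is a disjoint union of at most $J=\lfloor\log_2p\rfloor+1$ dyadic intervals $Q$, and each node lies in at most $J$ dyadic intervals. Hence
$$
\sum_y\gamma_y^2\le J\sum_Q\|A^*_{\cdot,Q}U_{Q,\cdot}\|_F^2\le\kappa J^2\|U\|_F^2 .
$$
With the order reversed, the same holds for $W$ and $U'$, with errors $\gamma'_y$. Put $\gamma^2=40\kappa J^2\delta^2/\varepsilon$, which is not random. At most $\varepsilon p/5$ nodes have $\max(\gamma_y,\gamma'_y)>\gamma$.

**Step 3: few nodes are misplaced.** Call $y$ *bad* if $\gamma_y\le\gamma$ and $\|A_{y,>y}\|>2\gamma$. Let $\lambda=1/(4\gamma^2)$. Form random sets $F_y\ni y$ by including each $w\neq y$ independently with probability $1-\exp(-\lambda A_{yw}^2)$. As sets of nodes, these are independent of the labels and the data.

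For a bad $y$, lay intervals of lengths $A_{yw}^2$ end to end from zero, for $w=p,p-1,\dots,y+1$. Let $o(s)$ be the length of the part of $[0,s]$ that belongs to nodes with label $c(y)$. By (4),
$$
s\le2b^2o(s)+2\gamma^2
$$
at the endpoints of the intervals, and by linearity also between them. So $o(4\gamma^2)\ge\gamma^2/b^2$.

The probability that $w$ is the last element of $F_y$ is the integral of $\lambda e^{-\lambda s}$ over the interval of $w$. With probability at least $\lambda e^{-1}\gamma^2/b^2=1/(4eb^2)$, this last element therefore differs from $y$ and has label $c(y)$. By Lemma 11, the expected number of bad nodes is at most
$$
4eb^2\cdot8p/\sqrt q\le\varepsilon p/10 .
$$
The same argument applies to $W$. Apart from an expected number of at most $2\varepsilon p/5$ nodes, we thus have
$$
\|A_{y,>y}\|\le2\gamma\quad\text{and}\quad\|W_{y,<y}\|\le2\gamma. \tag{5}
$$

**Step 4: the effects.** Let $y$ satisfy (5). Since $W^\top A=\mathrm{Id}$, the space $\mathbb R^p$ is the orthogonal sum of the column span of $W_{\cdot,<y}$, the column span of $A_{\cdot,>y}$, and a line $L$. By (5), the projections of the unit vector $e_y$ onto the first two spaces have norm at most $2\sqrt\kappa\,\gamma$ each. Its projection $u$ onto $L$ therefore satisfies $\|e_y-u\|\le4\sqrt\kappa\,\gamma$.

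As $X=W^\top N$, the residual of $X_y$ given its predecessors is $\rho^\top N$ for some $\rho\in L$ with $\|\rho\|^2\ge1/\kappa$. The population version of $\hat\tau_{y\cdot}$ is $\tau'=A^{-1}\rho/\|\rho\|^2$. It has $\tau'_y=1$ and $\|\tau'\|\le\kappa$.

Put $h=A^{-1}e_y$ and $h'=A^{-1}u$. Then $h=h_y\tau_{y\cdot}$, $h'=h'_y\tau'$ and $h_y=1/A_{yy}\ge\kappa^{-1/2}$. From
$$
h_y(\tau_{y\cdot}-\tau')=(h-h')+(h'_y-h_y)\tau'
$$
we obtain $\|\tau_{y\cdot}-\tau'\|\le C\gamma$.

With $S=\{1,\dots,y\}$, we have $\hat\tau_{y\cdot}=(\hat\Sigma_0)_{\cdot,S}((\hat\Sigma_0)_{S,S})^{-1}e_y$. This is within $C\sqrt{p/n}$ of $\tau'$, uniformly over all orders. Hence
$$
\|\hat\tau_{y\cdot}-\tau_{y\cdot}\|^2\le CJ^2p/n .
$$
At most $\varepsilon p/5$ coordinates of this error exceed $\sqrt{5C/\varepsilon}\,J/\sqrt n$ in absolute value. The exceptional event, nodes and coordinates together contribute at most $\frac45\varepsilon p^2$ pairs in expectation. ∎
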